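# Tuning Low-Rank Representation for Exact Recovery Is NP-Hard, Even with One Outlier

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Representation (LRR) is a convex program with one parameter $\lambda$. Liu, Xu and Yan proved that, when outliers are few enough and independent of the samples, an explicit $\lambda$ makes LRR recover the row space of the samples and the identities of the outliers exactly. We ask what the set of *all* successful $\lambda$ looks like. With a single outlier among $n$ points, this set can have $2^{\Omega(n)}$ connected components. Deciding whether it is nonempty is NP-hard, even when the outlier is identified in the input. The hard instances are well conditioned and miss the known guarantee by at most a constant factor, although their windows of success are exponentially narrow. In the other direction, we prove that the set is an interval, in every dimension and rank, if the outliers have equal lengths and their span makes an angle of at least $\theta_0$ with that of the samples. Here $\theta_0<\pi/2$ is an absolute constant. Neither hypothesis can be dropped.

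## 1 Introduction

Consider a data matrix
$$X=X_0+C_0 \tag{1}$$
whose columns are of two kinds. Those belonging to $X_0$ are samples from a union of subspaces, and those belonging to $C_0$ are outliers. Low-Rank Representation (Liu et al., 2010) separates them by solving
$$\min_{Z,C}\ \|Z\|_*+\lambda\|C\|_{2,1}\quad\text{s.t.}\quad X=XZ+C. \tag{2}$$
Call a solution *exact* if the column space of $Z$ is the row space of $X_0$, and $C$ has the same column support as $C_0$. For which $\lambda$ are the solutions exact? Do these values form an interval, and can we find one whenever one exists?

Liu et al. (2012) give one successful value under a bound on the outlier fraction. Their experiments display a whole range of successful values. There is a natural explanation for such a range: a small $\lambda$ rejects samples, a large $\lambda$ absorbs outliers, and the good values lie in between. We show that this explanation is right for normalized outliers that are nearly orthogonal to the samples, and can be very wrong otherwise. As $\lambda$ increases, LRR can find the correct answer and lose it again exponentially many times. In fact, the digits of a successful $\lambda$ can be forced to spell out a satisfying assignment of a Boolean formula.

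Earlier analyses of LRR and related decompositions give *sufficient* values or ranges of the parameter (Xu et al., 2010; Chandrasekaran et al., 2011; Zhang et al., 2015; Liu et al., 2016). We know of no earlier result on the connectedness of the full success set of LRR, or on the complexity of deciding whether it is empty.

The closest negative results are the exponentially long regularization paths of support vector machines (Gärtner et al., 2012) and of the Lasso (Mairal and Yu, 2012). Those paths visit many different models. For the Lasso with a full-column-rank design, each sign pattern occupies a single interval, so the parameters that recover a given signed support always form an interval. For LRR, the *same correct model* recurs exponentially often.

The mechanism is also different. The candidate solution follows a smooth ridge-regression path, and the complexity lies in whether it has a dual certificate. We build on the oracle problem and dual conditions of Xu et al. (2010) and Liu et al. (2012). Our encoding of Boolean points on a parabola adapts the hardness proofs of Pardalos and Vavasis (1991) and Matsui (1996) for nonconvex quadratic programming.

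## 2 Preliminaries

### 2.1 Summary of Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm. The sum and the maximum of the column lengths are $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$. The $j$-th column of $B$ is $[B]_j$.

There are $n_0$ samples and $k\ge1$ outliers. We put $n=n_0+k$ and $\gamma=k/n$. The matrix $X_0$ has rank $r_0\ge 1$ and right singular vectors $V_0$, and $U_X\Sigma_XV_X^\top$ is the compact SVD of $X$. The smallest principal angle between $\operatorname{span}(X_0)$ and $\operatorname{span}(C_0)$ is $\theta$. An interval may be empty or a single point.

### 2.2 The Known Guarantee

The relative well-definedness (RWD) parameter and the incoherence parameter are
$$\beta=\frac1{\|X\|\,\|\Sigma_X^{-1}V_X^\top V_0\|},\qquad \mu=\frac{n_0}{r_0}\max_i\|V_0^\top \mathbf e_i\|^2 .$$
Suppose that $\theta>0$, and define $\gamma^*$ by
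$$\frac{\gamma^*}{1-\gamma^*}=\frac{324\beta^2}{49(11+4\beta)^2\mu r_0}. \tag{3}$$
Theorem 1 of Liu et al. (2012) states that, if $\gamma\le\gamma^*$, every solution of (2) with $\lambda=3/(7\|X\|\sqrt{\gamma^*n})$ is exact. Their Lemma 3 states that
$$\beta\ge\frac{\sin\theta}{\operatorname{cond}(X_0)\,(1+\|C_0\|/\|X_0\|)}, \tag{4}$$
where $\operatorname{cond}$ is the ratio of the extreme nonzero singular values.

## 3 Settings and Results

### 3.1 Problem Settings

**Definition 1** The *success set* $\Lambda$ consists of those $\lambda>0$ for which every solution of (2) is exact. The *weak success set* $\Lambda^w\supseteq\Lambda$ consists of those for which some solution is exact.

We assume throughout that $X_0$ and $C_0$ have disjoint column supports and that $\theta>0$. Problem (2) is unchanged by an isometry of $\operatorname{span}(X)$. After listing the samples first, we may therefore write
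$$X=\begin{bmatrix}\Sigma V^\top&D_1\\0&D_2\end{bmatrix},\qquad D=\begin{bmatrix}D_1\\D_2\end{bmatrix},\qquad V_0=\begin{bmatrix}V\\0\end{bmatrix}.$$
Here $\Sigma$ is positive diagonal, $V^\top V=I$, and $D_2$ has full row rank. Since $\theta>0$, we have $D_1=AD_2$ with $\|A\|=\cot\theta$, and no column of $D_2$ vanishes. Let $v_i^\top$ be the $i$-th row of $V$.

### 3.2 The Main Results

**Theorem 1** There are an absolute constant $K_0$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula with $m$ variables and $m'$ clauses, the algorithm outputs rationals $\lambda_0,\delta>0$ and a rational data matrix with $n=8m+2m'+O(1)$ columns, exactly one of which is an outlier, such that:

(a) $\operatorname{cond}(X_0)\le K_0$, $\beta\ge1/K_0$ and $\gamma\le K_0\gamma^*$.

(b) For each satisfying assignment $\bar x\in\{0,1\}^m$, the number $\lambda_0+\delta\sum_i9^{-i}\bar x_i$ belongs to $\Lambda$.

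(c) Every point of $\Lambda^w$ is within $9^{-m}\delta/4$ of one of the numbers in (b).

Consequently, it is NP-hard to decide whether $\Lambda$ is nonempty, even when $X_0$ and $C_0$ are given. Taking no clauses gives at least $2^m=2^{n/8-O(1)}$ connected components. Both statements also hold for $\Lambda^w$.

Thus a successful parameter always exists when $\gamma\le\gamma^*$, while its existence is NP-hard to decide when $\gamma\le K_0\gamma^*$. By (c), any successful parameter reveals a satisfying assignment. Unless P = NP, no polynomial-time tuning rule finds a successful parameter whenever there is one.

**Remark 1** The exponential order is optimal for $\Lambda^w$: with one outlier, it has at most $2^{O(n)}$ components (Appendix B.5).

**Remark 2** The windows in Theorem 1 are exponentially narrow. The theorem concerns exact recovery by LRR. It does not say that approximate recovery is hard, or that the outlier is hard to find by other means.

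**Theorem 2** There is an absolute constant $\theta_0<\pi/2$ with the following property. If the outliers have equal lengths and $\theta\ge\theta_0$, then $\Lambda$ and $\Lambda^w$ are intervals with the same interior.

This requires no assumption on the dimension, rank, conditioning, incoherence or number of outliers. A single outlier trivially satisfies the length hypothesis, so Theorem 1 shows that the angle hypothesis is needed. The length hypothesis is needed too, even where the known guarantee applies.

**Theorem 3** For every $\theta\in(0,\pi/2)$ and $m\ge1$, there is a data set in $\mathbb R^{3m}$ with angle $\theta$, rank $r_0=m$, $\mu=1$ and $\gamma\le\gamma^*$ whose success set has at least $m+1$ components. Its outliers have unequal lengths.

### 3.3 Proof Outline

**Oracle Problem:** A feasible pair is exact precisely when $Z=V_0[V^\top,Y]$ for some $r_0\times k$ matrix $Y$. The best such $Y=Y(\lambda)$ is the unique minimizer of
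$$\operatorname{tr}(I+YY^\top)^{1/2}+\lambda\left\|\begin{bmatrix}D_1-\Sigma Y\\D_2\end{bmatrix}\right\|_{2,1}. \tag{5}$$
Let $w_j$ be the column lengths of the residual in (5). Let $H$ be its column-normalized version, with blocks $H_1,H_2$, and put $M=(I+YY^\top)^{1/2}$. The minimizer is characterized by
$$M^{-1}Y=\lambda\Sigma H_1. \tag{6}$$
With $P=\lambda\Sigma M\Sigma$, this says $\Sigma Y=PH_1$. Hence
$$[H_1]_j=(P+w_jI)^{-1}[D_1]_j,\qquad [H_2]_j=[D_2]_j/w_j. \tag{7}$$

**Dual Conditions:** Define the following functions of $\lambda$:
$$a_i=\Sigma^{-1}M^{-1}v_i,\qquad b_i=(A^\top\Sigma^{-1}M+\lambda H_2Y^\top)v_i,\qquad \Omega=\lambda^2D^\top H(I+Y^\top Y)H^\top D.$$

**Lemma 1** We have $\lambda\in\Lambda^w$ if and only if some matrix $R$, with columns $R_1,\dots,R_{n_0}$, satisfies
$$RV=0,\qquad \|a_i\|^2+\|R_i-b_i\|^2\le\lambda^2\ \ (i\le n_0),\qquad \Omega+D_2^\top RR^\top D_2\preceq I. \tag{8}$$
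If all the inequalities can be satisfied strictly, then $\lambda\in\Lambda$.

**Dual Certificates:** The certificate of Liu et al. (2012) corresponds to $R=0$. For Theorem 1 we use the remaining freedom. Linear dependencies among the samples turn (8) into a linear program of our choice, whose right-hand side moves approximately along a parabola. For Theorem 2 we bound the curvature of the functions in (8), uniformly in the dimension. For Theorem 3 we make $\|\Omega\|$ cross $1$ repeatedly.

## 4 Conclusion

The parameters for which LRR is exact can encode satisfiability, even with one outlier and well-conditioned samples. Normalized outliers at a sufficiently large angle restore the expected picture of a single range. We have not determined the best value of $\theta_0$. It would also be interesting to bound the number of components after a small random perturbation of the data.

## A Proof of Lemma 1

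If $(Z,C)$ is exact, then $Z=V_0[Y',Y]$, and the sample columns of $X=XZ+C$ give $Y'=V^\top$. Conversely, $Z=V_0[V^\top,Y]$ has rank $r_0$, and its residual is nonzero exactly on the outliers.

The objective of such a pair is (5), which is smooth and coercive. Up to constants, its first term is the trace of the strictly convex function $\sqrt{1+x^2}$ applied to the symmetric dilation of $Y$. So the minimizer is unique, and differentiation gives (6). Thus $\lambda\in\Lambda^w$ if and only if this oracle pair solves (2).

The oracle pair solves (2) if and only if some $Q\in\lambda\,\partial\|C\|_{2,1}$ has $X^\top Q\in\partial\|Z\|_*$. The first condition says that $Q=[Q',\lambda H]$ with $\|Q'\|_{2,\infty}\le\lambda$. Put $\bar V^\top=M^{-1}[V^\top,Y]$. The second condition says
$$X^\top Q=V_0\bar V^\top+W,\qquad V_0^\top W=0,\quad W\bar V=0,\quad\|W\|\le1.$$
The first $n_0$ rows of $X^\top Q$ are $V[\Sigma,0]Q$, and the others are $D^\top Q$. So the second condition is equivalent to
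$$[\Sigma,0]Q=\bar V^\top,\qquad D^\top(Q'V+\lambda HY^\top)=0,\qquad\|D^\top Q\|\le1.$$

By (6), the first equation just fixes the top block of $Q'$ as $\Sigma^{-1}M^{-1}V^\top$. Since $D^\top=D_2^\top[A^\top,I]$ and $D_2^\top$ is injective, the second equation says
$$[A^\top,I]Q'=-\lambda[A^\top,I]HY^\top V^\top+R,\qquad RV=0.$$
By (6), $\Sigma^{-1}M^{-1}+\lambda H_1Y^\top=\Sigma^{-1}M$. Hence $[Q']_i=(a_i,\,R_i-b_i)$. Also $D^\top QQ^\top D=\Omega+D_2^\top RR^\top D_2$. This proves the equivalence with (8).

Now suppose the inequalities are strict. Any solution $(Z^*,C^*)$ satisfies
$$\|Z^*\|_*+\lambda\|C^*\|_{2,1}=\langle Q,X\rangle=\langle X^\top Q,Z^*\rangle+\langle Q,C^*\rangle,$$
so both Hölder inequalities are tight. Since $\|W\|<1$, the columns of $Z^*$ lie in $\operatorname{span}(V_0)$. Since $\|Q'\|_{2,\infty}<\lambda$, the sample columns of $C^*$ vanish. Thus $Z^*=V_0[V^\top,Y^*]$ for some $Y^*$, and the solution is exact. ∎

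## B Proof of Theorem 1

Constants in $O(\cdot)$ are absolute in this appendix and the next.

### B.1 A Fixed Configuration

For a single outlier $(s,t)$ with $t>0$, the matrix $Y$ is a vector. Put $\rho=\sqrt{1+\|Y\|^2}$ and $\eta=w_1/(\lambda\rho)$. Then $M=I+YY^\top/(1+\rho)$, and (6) gives
$$Y=(\Sigma^2+\eta I)^{-1}\Sigma s,\qquad \lambda^2\rho^2=t^2/\eta^2+\|(\Sigma^2+\eta I)^{-1}s\|^2 .$$
Moreover,
$$b_i=v_i^\top\Big(\frac{M\Sigma^{-1}s}{t}+\frac{tY}{\eta\rho}\Big),\qquad \Omega=f^2,\qquad f=\frac{t^2}\eta+s^\top(\Sigma^2+\eta I)^{-1}s. \tag{9}$$
The function $\eta(\lambda)$ is continuous. It is injective because $\eta$ determines $\lambda$, and it tends to $0$ as $\lambda\to\infty$. Hence $\eta$ decreases and $f$ increases with $\lambda$.

Given $\lambda_0$, define
$$\kappa_i^0=\lambda_0^2-\|a_i(\lambda_0)\|^2-b_i(\lambda_0)^2,\qquad e_i(\lambda)=b_i-\sqrt{\lambda^2-\kappa_i^0-\|a_i\|^2},$$
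and let $e=(e_1,e_2)$.

**Lemma 2** There are a rational positive diagonal $2\times2$ matrix $\Sigma$, a rational outlier $(s,t)$, vectors $v_1,\dots,v_{n_1}\in\mathbb Q^2$ with $2\sum_iv_iv_i^\top=I$, and rationals $0<\lambda_-<\lambda_0<\lambda_+$ such that:

1. $f(\lambda_0)<1<f(\lambda_+)$.
2. All $\kappa_i^0$ are positive, and $v_3,v_4$ are independent. Also $b_1(\lambda_0),b_2(\lambda_0)>0$, so $e(\lambda_0)=0$.
3. On $[\lambda_-,\lambda_+]$, the radicands in $e$ are positive, $e_1'\le-1/2$ and $e_2'\ge1/2$.
4. The positive vector $\nu$ with $\nu_1+\nu_2=1$ and $\nu^\top e'(\lambda_0)=0$ satisfies $\nu^\top e''(\lambda_0)<0$.

**Proof** Take
$$\Sigma=\operatorname{diag}(1,\tau),\quad s=(1/2,\,1/100),\quad t=\tau,\quad v_i=(\tau\omega_i,\tau^2\omega_i')\quad(i=1,2).$$
At $\tau=0$, the objective (5) is still analytic and coercive, with positive definite Hessian. By the implicit function theorem, $Y,\rho,\eta$ are analytic in $(\lambda,\tau)$ near $(0,\infty)\times\{0\}$.

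We have $\Sigma^{-1}Y=(\Sigma^2+\eta I)^{-1}s$ and $\Sigma^{-1}v_i=\tau(\omega_i,\omega_i')$. It follows that $f,a_i,b_i$ extend analytically to $\tau=0$ as well. At $\tau=0$, for $i=1,2$,
$$a_i=0,\qquad b_i=\omega_i\chi(\lambda)+\frac{\omega_i}2+\frac{\omega_i'}{100},\qquad \chi=\frac{Y_1f}{1+\rho},$$
where $Y_2=0$ and
$$Y_1=\frac1{2(1+\eta)},\qquad f=\frac{Y_1}2+\frac{10^{-4}}\eta,\qquad \lambda^2=\frac{Y_1^2}{1+Y_1^2}\Big(1+\frac{10^{-4}}{(1/2-Y_1)^2}\Big).$$
These formulas show that $dY_1/d\lambda>0$, $\chi'>0$, $\chi(0+)=0$, and $f\to\infty$ as $\lambda\to\infty$. They also give
$$\frac\chi\lambda=\frac\rho{1+\rho}\cdot\frac{Y_1f}{\sqrt{Y_1^2+10^{-4}/\eta^2}}.$$

At $\eta=1$ we have $Y_1=1/4$ and $f=0.1251$, so $\chi/\lambda>0.06$. At $\eta=10^{-3}$, which corresponds to a larger $\lambda$, we have $Y_1<1/2$ and $f<0.35$, so $\chi/\lambda<0.02$. A convex function vanishing at $0$ would have nondecreasing $\chi/\lambda$. Hence some rational $\lambda_0$ has $\chi''(\lambda_0)<0$ and $f(\lambda_0)<0.35$.

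Still at $\tau=0$, take $\lambda_-=\lambda_0/2$ and a rational $\lambda_+$ with $f(\lambda_+)>1$. Take $\omega_1=0$ and a rational $\omega_2$ with $\omega_2\chi'\ge2$ on $[\lambda_-,\lambda_+]$. Choosing $\omega_i'$ so that $b_i(\lambda_0)=\lambda_0$ gives
$$e_1=\lambda_0-\lambda,\qquad e_2=\omega_2\big(\chi(\lambda)-\chi(\lambda_0)\big)+\lambda_0-\lambda .$$
Properties 1, 3 and 4 now hold with room to spare. Lower each $\omega_i'$ slightly to a rational, so that $\kappa_1^0,\kappa_2^0>0$. Then take a small rational $\tau>0$. All these properties persist.

Finally, $I/2-v_1v_1^\top-v_2v_2^\top$ is rational and positive definite. By the $LDL^\top$ factorization and the four-square theorem, it is a sum of matrices $vv^\top$ with $v$ rational. Replacing each $v$ by $j^2$ copies of $v/j$ makes these vectors as short as we like. Take them as $v_3,\dots,v_{n_1}$, listing two independent ones first. Since $a_i,b_i$ are linear in $v_i$, this gives $\kappa_i^0>0$. ∎

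This configuration is now fixed, independently of the formula.

### B.2 A Polyhedron Touching a Parabola

For $x,y\in\mathbb R^m$, define
$$u_i=\sum_{j>i}9^{-j}x_j,\qquad u=u_0,\qquad z=\sum_i\big(81^{-i}x_i+2\cdot9^{-i}y_i\big).$$
Let $\ell_1,\dots,\ell_J$, with $J=4m+m'$, be the following affine functions. For each $i$, include
$$x_i,\qquad 1-x_i,\qquad y_i,\qquad y_i-u_i+9^{-i}(1-x_i)/8.$$
For each clause, include the sum of its literals minus $1$, reading a negated variable as $1-x_i$.

**Lemma 3** If $x$ is a satisfying assignment and $y_i=x_iu_i$, then $0\le\ell_j\le2$ for all $j$, and $z=u^2$.

Conversely, there is an absolute constant $c_1>0$ such that the following holds for $0\le\zeta\le c_181^{-m}$. If all $\ell_j\ge-\zeta$ and $z-u^2\le\zeta$, then $|u-u(\bar x)|\le9^{-m}/4$ for some satisfying assignment $\bar x$.

**Proof** The first claim follows from $0\le u_i\le9^{-i}/8$ and the identity $u^2=\sum_i(81^{-i}x_i^2+2\cdot9^{-i}x_iu_i)$.

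For the converse, clip $x$ to $[0,1]^m$ and add $3\zeta$ to each $y_i$. This changes $u$ and $z$ by $O(\zeta)$. The first $4m$ functions become nonnegative, and each clause has literal sum at least $1-4\zeta$.

Put $\delta_i=\min(x_i,1-x_i)$. The two lower bounds on $y_i$ give $x_iu_i-y_i\le9^{-i}\delta_i/8$. Hence
$$z-u^2=\sum_i\big[81^{-i}x_i(1-x_i)-2\cdot9^{-i}(x_iu_i-y_i)\big]\ge\frac14\sum_i81^{-i}\delta_i.$$
The left side is at most $O(\zeta)$. For small $c_1$, every $\delta_i$ is therefore at most $1/10$, so rounding $x$ gives a satisfying assignment $\bar x$. Moreover, $|u-u(\bar x)|\le\sum_i9^{-i}\delta_i=O(9^m\zeta)$. ∎

### B.3 The Data Matrix

Put $N=n_1+J+1$, $g=c\,81^{-m}/N$ and $\varepsilon=g^2$, where $c>0$ is a sufficiently small rational constant. Homogenize each $\ell_j$ by multiplying its constant term by a new variable $x_0$, and put $\ell_0=0$. Let $p_1,p_2\in\mathbb Q^2$ approximate $e'(\lambda_0)$ and $e''(\lambda_0)/2$ to within $\varepsilon^{10}$. Write $\mathbf 1=(1,1)$.

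Define a subspace $\mathcal N\subseteq\mathbb R^N$ by letting $(x_0,x,y)$ range freely in
$$\begin{aligned}
(R_1,R_2)&=\varepsilon^7x_0\mathbf 1+\varepsilon^4u\,p_1+\varepsilon^8z\,p_2,\\
R_3v_3+R_4v_4&=-R_1v_1-R_2v_2,\qquad R_5=\dots=R_{n_1}=0,\\
R_{n_1+1+j}&=\varepsilon(x_0-\ell_j)\qquad(0\le j\le J).
\end{aligned}$$
Put $v_i=0$ for $n_1<i\le N$, and let $\hat V$ have rows $v_i^\top$. Then $\mathcal N\perp\operatorname{span}(\hat V)$. Let $\Pi$ be the orthogonal projector onto $(\mathcal N+\operatorname{span}\hat V)^\perp$. For positive $\sigma$ and $\Delta=\operatorname{diag}(d_i)$ chosen below, set
$$X=\begin{bmatrix}\Sigma\hat V^\top&\Sigma\hat V^\top&s\\ \sigma\Pi&\sigma\Pi&0\\ \Delta&-\Delta&0\\0&0&t\end{bmatrix}.$$
The last column is the outlier.

The three nonzero row blocks of the sample matrix have mutually orthogonal row spaces, and its kernel is $\{(R,R):R\in\mathcal N\}$. The outlier has no component in the second or third block. These two blocks therefore leave $b_i$ and $f$ unchanged. They add to $\|a_i\|^2$ the corresponding diagonal entry of the pseudoinverse of their Gram matrix, which is
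$$\kappa_i=\frac{\Pi_{ii}}{4\sigma^2}+\frac1{4d_i^2}.$$
So, with $a_i,b_i,f$ as in B.1, condition (8) becomes
$$R\in\mathcal N,\qquad\|a_i\|^2+\kappa_i+(R_i-b_i)^2\le\lambda^2\ \ (i\le N),\qquad f^2+2t^2\|R\|^2\le1. \tag{10}$$
Here $a_i=0$ and $b_i=0$ for $i>n_1$.

We choose target values for the $\kappa_i$ as follows.

- For $i=1,2$, use the value $\kappa_i^0+O(\varepsilon^7)$ that makes $b_i-\sqrt{\lambda^2-\kappa_i-\|a_i\|^2}$ equal to $\varepsilon^7-g\varepsilon^8$ at $\lambda_0$.
- For $3\le i\le n_1$, use $\kappa_i^0/2$.
- For $i>n_1$, use $\lambda_0^2-\varepsilon^2$.

The targets lie between two positive absolute constants. Take $\sigma$ to be a sufficiently large constant integer. Choose rational $d_i$ so that each $\kappa_i$ is strictly below its target and within $\varepsilon^{10}$ of it. The $d_i$ also lie between two positive absolute constants.

The construction uses rational linear algebra, approximate square roots, and approximations of finitely many fixed algebraic numbers to $O(m+\log N)$ digits. It therefore takes polynomial time. The number of columns is $2N+1=8m+2m'+O(1)$.

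The nonzero singular values of $X_0$ are among $1,\tau,\sqrt2\sigma$ and the $\sqrt2d_i$. The outlier's length and the angle $\theta$ are fixed. Thus $\operatorname{cond}(X_0)=O(1)$, and (4) gives $1/\beta=O(1)$. Since $\mu r_0\le n_0$ and $\gamma/(1-\gamma)=1/n_0$, equation (3) gives $\gamma=O(\gamma^*)$. This proves (a).

### B.4 The Successful Parameters

Put $\delta=\varepsilon^4$ and write $\lambda=\lambda_0+\varepsilon^4\xi$. Let $\tilde e$ be $e$ with $\kappa_i$ in place of $\kappa_i^0$. For $i=1,2$, the constraint in (10) reads
$$\tilde e_i\le R_i\le2b_i-\tilde e_i. \tag{11}$$
On $[\lambda_-,\lambda_+]$,
$$\tilde e=e+(\varepsilon^7-g\varepsilon^8)\mathbf 1+O(\varepsilon^7|\lambda-\lambda_0|+\varepsilon^{10}).$$
If $\xi,u,z=O(1)$, Taylor's theorem gives
$$(R_1,R_2)-\tilde e=\varepsilon^4(u-\xi)e'(\lambda_0)+\varepsilon^7(x_0-1)\mathbf 1+\varepsilon^8\Big[\frac{z-\xi^2}2e''(\lambda_0)+g\mathbf 1\Big]+O(\varepsilon^{10}). \tag{12}$$

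**Proof of (b).** Take $x_0=1$, a satisfying assignment $x$, $y_i=x_iu_i$ and $\xi=u$. Then (12) equals $g\varepsilon^8\mathbf 1+O(\varepsilon^{10})$, which is positive. For $i>n_1$, Lemma 3 and $\lambda\ge\lambda_0$ give $R_i^2\le\varepsilon^2<\lambda^2-\kappa_i$.

The remaining inequalities are the upper bounds in (11), those for $3\le i\le n_1$, and the last one in (10). They have constant slack at $(\lambda,R)=(\lambda_0,0)$. They remain strict because $\lambda-\lambda_0=O(\varepsilon^4)$ and $\|R\|^2=O(N\varepsilon^2)$. Lemma 1 gives $\lambda\in\Lambda$.

**Proof of (c).** Suppose that (10) holds. Then $f\le1$ and $\lambda^2\ge\kappa_N$, so $\lambda\in[\lambda_-,\lambda_+]$. The constraints with $i>n_1$ give
$$|x_0-\ell_j|\le1+O\big(\varepsilon^2(1+|\xi|)\big)\qquad(0\le j\le J). \tag{13}$$
The functions $\ell_j$ include $0$ and all the $x_i,y_i$. Hence $x_0,u,z=O(1+\varepsilon^2|\xi|)$, and $R_1,R_2=O(\varepsilon^4+\varepsilon^6|\xi|)$. On the other hand, Lemma 2(3) gives
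$$\max(\tilde e_1,\tilde e_2)\ge\varepsilon^4|\xi|/2-O(\varepsilon^7).$$
By (11), $\xi=O(1)$. So (12) applies, and both of its coordinates are nonnegative.

The coordinates of $e'(\lambda_0)$ have opposite signs, so $u-\xi=O(\varepsilon^3)$. Put $c_0=-\nu^\top e''(\lambda_0)/2>0$. Multiplying (12) by $\nu^\top$ and dividing by $\varepsilon^7$ gives
$$1-x_0+\varepsilon c_0(z-\xi^2)\le\varepsilon g+O(\varepsilon^3).$$
By (13), $1-x_0\ge-O(\varepsilon^2)$. Therefore
$$z-u^2\le O(g),\qquad |1-x_0|=O(\varepsilon).$$
Now (13) gives $\ell_j\ge-O(\varepsilon)$, and this remains true after replacing $x_0$ by $1$. Lemma 3 applies with $\zeta=O(g)$. Its proof gives a satisfying assignment with $|u-u(\bar x)|=O(9^mg)$. For small $c$, we conclude that $|\xi-u(\bar x)|\le9^{-m}/4$.

Distinct assignments have values of $u$ at least $9^{-m}$ apart. The windows in (c) are therefore disjoint, and the consequences stated in the theorem follow. ∎

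### B.5 Proof of Remark 1

For one outlier, (6) and (8) are polynomial conditions of bounded degree in $(\lambda,Y,\rho,w_1,R)$, after we clear denominators and add the definitions of $\rho$ and $w_1$. There are $O(n)$ inequalities, including the sign conditions. Each becomes an equation after adding one variable.

Thus $\Lambda^w$ is a projection of a real algebraic set of bounded degree in $O(n)$ variables. A real algebraic set in $\mathbb R^q$ defined by polynomials of degree at most $d$ has at most $d(2d-1)^{q-1}$ components (Milnor, 1964). Projection cannot increase this number. ∎

## C Proof of Theorem 2

Rescale so that the outliers have unit length. Put $\alpha=\cot\theta$ and $L=\|D\|^2$, and assume that $\alpha$ is below a sufficiently small absolute constant. Then $\|D_1\|\le\alpha\sqrt L$ and $\|D_1\|_{2,\infty}\le\alpha$. In this appendix, $W=\operatorname{diag}(w_j)$.

### C.1 Estimates on the Oracle Path

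**Lemma 4** Every $\lambda\in\Lambda^w$ satisfies $\lambda\le2/L$.

**Proof** By (7), $\|[D_2]_j\|\le w_j\le1$, so $\|I-W\|\le\alpha^2$. Also
$$H_1=\sum_{l\ge0}(P+I)^{-l-1}D_1(I-W)^l,\qquad H_2=D_2W^{-1}.$$
Hence $\|H-D\|=O(\alpha\sqrt L)$, and $\|D^\top H\|\ge L/2$. But $\Omega\preceq I$ implies $\lambda\|D^\top H\|\le1$. ∎

Put $q_i=(a_i,-b_i)$ and $\xi_i=\Sigma^{-1}v_i$.

**Lemma 5** For $0<\lambda\le2/L$ and $l=0,1,2$,
$$\lambda^l\Big\|\frac{d^l}{d\lambda^l}\big(q_i-(\xi_i,0)\big)\Big\|=O(\alpha)\|\xi_i\|,\qquad \lambda^l\Big\|\frac{d^l}{d\lambda^l}\big(\Omega-\lambda^2(D^\top D)^2\big)\Big\|=O(\alpha).$$

**Proof** We extend the oracle path to the complex domain $\mathcal D=\{\operatorname{Re}\lambda>0,\ |\lambda|<4/L\}$. Transposes are not conjugated. For complex $r_0\times k$ matrices, use the norm
$$|U|_\circ=\max\big(\|U\|/\sqrt L,\ \|U\|_{2,\infty}\big).$$
Left multiplication, and right multiplication by a diagonal matrix, increase this norm by at most the spectral norm of the multiplier.

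For $|U|_\circ\le2\alpha$, define
$$F=(I+\lambda\Sigma^2)^{-1}U,\qquad Y=\lambda\Sigma F,\qquad E=\Sigma Y=U-F,$$
$$\Phi=(I+\lambda FE^\top)^{-1/2},\qquad w_j=\big(1-2[D_1]_j^\top[E]_j+[E]_j^\top[E]_j\big)^{1/2},$$
with the roots given by their power series. For real $x$ and $\lambda\in\mathcal D$, we have $|1+\lambda x^2|\ge\max(1,|\lambda|x^2)$. Hence
$$|F|_\circ,\ |E|_\circ\le|U|_\circ,\qquad\|Y\|\le\sqrt{|\lambda|}\,\|U\|\le4\alpha.$$
It follows that $\Phi-I$ and $W-I$ have spectral norm $O(\alpha^2)$ and are $O(\alpha)$-Lipschitz in $U$. Since $|D_1|_\circ\le\alpha$, the map
$$U\mapsto D_1+F-\Phi FW$$
preserves the ball and is a contraction, uniformly on $\mathcal D$. Its iterates from $0$ are holomorphic in $\lambda$, so its fixed point is holomorphic too.

For real $\lambda$, the fixed point is real. We have $\lambda FE^\top=\Sigma^{-1}YY^\top\Sigma$, so $\Phi=\Sigma^{-1}M^{-1}\Sigma$. The $w_j$ are the residual lengths, and the fixed-point equation says $D_1-\Sigma Y=\Phi FW$. Thus $H_1=\Phi F$, which is (6). We have therefore extended the oracle path.

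The other quantities extend through $H_1=\Phi F$, $H_2=D_2W^{-1}$ and
$$a_i=\Phi\xi_i,\qquad b_i=(A^\top\Phi^{-1}+\lambda H_2E^\top)\xi_i.$$
Throughout $\mathcal D$, we have $\|H-D\|=O(\alpha\sqrt L)$ and $|\lambda|\|H_2\|\|E\|=O(\alpha)$. So both claims with $l=0$ hold on $\mathcal D$. Cauchy's estimates on the disc of radius $\lambda/2$ about $\lambda$ give $l=1,2$. ∎

### C.2 Excluding a Gap

Let $\lambda_1<\lambda_*<\lambda_2$ with $\lambda_1,\lambda_2\in\Lambda^w$. It suffices to show that (8) is strictly feasible at $\lambda_*$.

Suppose it is not. By convex separation, there are $\pi_i\ge0$ and $\Gamma\succeq0$, not all zero, such that
$$\sum_i\pi_i\big(\|q_i+(0,R_i)\|-\lambda\big)+\operatorname{tr}\Gamma\big(\Omega+D_2^\top RR^\top D_2-I\big)\ge0 \tag{14}$$
at $\lambda=\lambda_*$, for all $R$ with $RV=0$. Let $\Psi(\lambda)$ be the infimum of the left side over these $R$. Then $\Psi(\lambda_*)\ge0$, while $\Psi(\lambda_1),\Psi(\lambda_2)\le0$.

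With $\bar\pi=\sum_i\pi_i$, we can write
$$\Psi(\lambda)=\Upsilon(q_1,\dots,q_{n_0})-\bar\pi\lambda+\operatorname{tr}\Gamma(\Omega-I),$$
where $\Upsilon$ is a finite convex function that is $\pi_i$-Lipschitz in its $i$-th argument. Replace $\Upsilon$ by a supporting affine function at $q(\lambda_*)$. This gives a smooth function
$$\psi(\lambda)=\text{const}+\sum_i\langle g_i,q_i\rangle-\bar\pi\lambda+\operatorname{tr}\Gamma\Omega,\qquad\|g_i\|\le\pi_i,$$
with $\psi\le\Psi$ and $\psi(\lambda_*)\ge0$. So $\psi$ attains its maximum over $[\lambda_1,\lambda_2]$ at an interior point $\lambda$, where $\psi\ge0$, $\psi'=0$ and $\psi''\le0$.

Feasibility at $\lambda_1$ and Lemma 5 give $\|\xi_i\|\le2\lambda_1\le2\lambda$. Put
$$B=\bar\pi\lambda+\operatorname{tr}\Gamma>0,\qquad \omega=\lambda^2\operatorname{tr}\Gamma(D^\top D)^2\ge0.$$
By Lemmas 4 and 5,
$$0\ge\lambda^2\psi''=2\omega+O(\alpha B),\qquad 0=\lambda\psi'=-\bar\pi\lambda+2\omega+O(\alpha B).$$
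Thus $\omega$ and $\bar\pi\lambda$ are both $O(\alpha B)$. Taking $R=0$ in the definition of $\Psi$ gives
$$0\le\psi\le\Psi\le3\bar\pi\lambda+\omega-\operatorname{tr}\Gamma+O(\alpha B).$$
Hence $\operatorname{tr}\Gamma=O(\alpha B)$ as well. Altogether $B=O(\alpha B)$, which is impossible for small $\alpha$. ∎

## D Proof of Theorem 3

Put $\alpha=\cot\theta$. We first build a block in $\mathbb R^3$, with parameters $K$, $\varepsilon$ and $n_1$. Its samples are $n_1$ copies of $(\varepsilon/\sqrt{n_1},0,0)$. Its outliers are one copy of $c=(\alpha,1,1)$ and $\lfloor K/\varepsilon^2\rfloor$ copies of $\varepsilon^3(\alpha,t)$, where $t=(1,-1-\alpha^2/2)$. Then $\Sigma=\varepsilon$ and $A=(\alpha,0)$, so the angle is $\theta$. The quantities $Y,H,\Omega$ do not depend on $n_1$.

Fix $K$ and $x>0$, put $\lambda=\varepsilon x$, and let $\varepsilon\to0$. By (6), $\|Y\|/M\le x\varepsilon^2\sqrt k\to0$. Hence $Y\to0$ and $P/\varepsilon^3\to x$. By (7), the column of $H$ for each small outlier tends to
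$$h(x)=\Big(\frac\alpha{x+w},\frac tw\Big),$$
where $w=w(x)>0$ is determined by $\|h(x)\|=1$.

In $\lambda D^\top H$, the rows indexed by the small outliers have total Frobenius norm tending to zero. So does the entry pairing $c$ with its own residual. Therefore
$$\|\Omega(\varepsilon x)\|\to K\varphi(x)^2,\qquad\varphi(x)=x\,c^\top h(x)=\alpha^2x\Big(\frac1{x+w}-\frac1{2w}\Big).$$

The function $\varphi$ is analytic, is positive for small $x$, and tends to $0$ at $0$. It vanishes at $x=(\alpha^2/4+\|t\|^2)^{1/2}$, where $w=x$. Hence $\varphi^2$ has a strict local maximum at some $x_*>0$.

Choose $\varsigma>1$ close to $1$, and then $K$, so that
$$K\varphi(x_*)^2>1>K\varphi(\varsigma^jx_*)^2\qquad(j\in\mathbb Z,\ 0<|j|\le2m).$$
Fix $\varepsilon$ small enough that the same inequalities hold for $\|\Omega\|$.

Now take the orthogonal direct sum of $m$ blocks, multiplying block $j$ by $\varsigma^{-2j}$. Equation (6) holds blockwise, so $\Omega$ is block diagonal. Multiplying a block by a scalar multiplies its effective $\lambda$ by the same scalar. At
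$$\lambda_i=\varepsilon x_*\varsigma^i\qquad(1\le i\le2m+1),$$
we therefore have $\|\Omega\|>1$ for even $i$ and $\|\Omega\|<1$ for odd $i$. By Lemma 1, LRR fails at the even indices.

Finally, let $n_1$ grow. Each row of $V$ has length $n_1^{-1/2}$, so $R=0$ satisfies (8) strictly at all odd indices once $n_1$ is large. Thus $\Lambda$ has at least $m+1$ components. Moreover, $\mu=1$, the lower bound (4) does not depend on $n_1$, and $\gamma\to0$. So $\gamma\le\gamma^*$ for large $n_1$. ∎

## E List of Notations

| Symbol | Meaning |
|---|---|
| $\Lambda$, $\Lambda^w$ | Parameters for which every, respectively some, solution is exact |
| $\theta$ | Smallest principal angle between the sample and outlier spans |
| $D$, $A$ | Outlier columns, and the matrix with $D_1=AD_2$ |
| $Y$, $M$, $H$ | Oracle coefficients, $(I+YY^\top)^{1/2}$, and normalized oracle residuals |
| $a_i$, $b_i$, $\Omega$ | Parts of the dual conditions determined by the oracle solution |
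| $R$ | Free part of the dual certificate |
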